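\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Interlaced Mixing of Poisson INAR(1) Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of Bradley's theorem that a strictly stationary INAR(1) process with Poisson innovations is $\rho^*$-mixing. The proof yields $\rho^*(n)\le 2a^{n/2}$, where $a\in(0,1)$ is the thinning parameter.
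\end{abstract}

\maketitle

\section{Introduction}\label{sc1}

The INAR(1) model (``integer-valued autoregression of order 1'') of McKenzie \cite{McK} and of Al-Osh and Alzaid \cite{AA} is a basic model for time series of counts. It records the size of a population in which, at each step, every individual survives with probability $a$ and a random number of newcomers, the ``innovation'', arrives.

In the stationary case with Poisson innovations, Schweer and Wei\ss\ \cite{SW} proved absolute regularity at an exponential rate. Bradley \cite[Theorem 1.3]{B16} then proved $\rho^*$-mixing (``interlaced $\rho$-mixing''), at an exponential rate that does not depend on the mean of the innovations. That conclusion cannot be read off from a spectral gap, because a stationary, reversible, countable-state Markov chain can be $\rho$-mixing and fail to be $\rho^*$-mixing \cite{B14}.

The proof in \cite{B16}, which is the only earlier one known to us, rests on three quoted results:
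\begin{itemize}
\item the Cs\'aki--Fischer theorem on the maximal correlation of independent families \cite{CF,W};
\item a theorem bounding maximal correlation in terms of a dependence coefficient defined by pairs of events \cite{BB,Bu};
\item an estimate of that coefficient for sequences with an absorbing state \cite{B97}.
\end{itemize}
With these it treats in turn a single individual, a binomial population, a Poisson population, and a superposition of infinitely many Poisson populations. The superposition is then identified with the INAR(1) process.

The proof given here uses none of the three results. In their place is one identity, (\ref{eq2.3}) below, which comes from computing two second moments. We apply it to a single array of coin tosses and obtain the INAR(1) process from that array by one passage to the limit.

Two devices are kept from \cite{B16}: writing the survival of an individual as a product of coin tosses, and approximating Poisson laws by binomial ones. Decomposition into martingale differences is a standard tool; Peyre \cite[Chapter 3]{P} uses it to bound maximal correlations. The chain in Section~\ref{sc3} counts exceedances of a high level in a geometric sample, and Poisson limits for such counts are classical \cite{LLR}. The contribution of this note is the use of (\ref{eq2.3}) to shift martingale differences in time, together with an approximating chain to which that identity applies directly.

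We turn to the definitions. Write $\N:=\{1,2,\dots\}$ and $\overline\N:=\N\cup\{0\}$. The maximal correlation of two $\sigma$-fields is
\[
\rho(\cA,\cB):=\sup\{|\Corr(f,g)| : f\in L^2(\cA),\ g\in L^2(\cB)\},
\]
where a correlation with a constant is taken to be $0$. For a random sequence $X=(X_k,k\in\Z)$ and $n\in\N$, put
\[
\rho^*(X,n):=\sup\rho\bigl(\sigma(X_k,k\in S),\sigma(X_k,k\in T)\bigr).
\]
Here $S$ and $T$ range over all nonempty subsets of $\Z$, possibly infinite and possibly interlaced, with $\dist(S,T):=\min_{s\in S,t\in T}|s-t|\ge n$. One calls $X$ \emph{$\rho^*$-mixing} if these coefficients tend to $0$.

\begin{definition}\label{df1.1}
Let $a\in(0,1)$ and $\lambda>0$. An \emph{INAR(1) process with Poisson innovations} and parameters $a,\lambda$ is a Markov chain $X=(X_k,k\in\Z)$ on $\overline\N$ whose transition law $p(x,\cdot)$ is the convolution of the binomial $(x,a)$ law with the Poisson $(\lambda)$ law.
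\end{definition}

The formulation in \cite[Definition 1.2]{B16} also names the binomial and Poisson summands of $X_k$. Every process satisfying it satisfies Definition~\ref{df1.1}.

As is well known, if $X$ is strictly stationary then each $X_k$ is Poisson with mean
\[
\mu:=\lambda/(1-a).
\]
Indeed, $\phi(u):=E(1-u)^{X_0}$ satisfies $\phi(u)=e^{-\lambda u}\phi(au)$ for $0\le u<1$. Iterating and using $\phi(0+)=1$ gives $\phi(u)=e^{-\mu u}$.

The following is Bradley's theorem, with an explicit rate.

\begin{theorem}\label{th1.2}
Let $a\in(0,1)$ and $\lambda>0$, and let $X$ be a strictly stationary INAR(1) process with Poisson innovations and parameters $a,\lambda$. Then
\[
\rho^*(X,n)\le 2a^{n/2}\qquad\text{for all } n\in\N .
\]
In particular, $X$ is $\rho^*$-mixing at an exponential rate, uniformly in $\lambda$.
\end{theorem}

Section~\ref{sc2} proves this bound for coin tosses, Section~\ref{sc3} approximates $X$ by a chain built from those tosses, and Section~\ref{sc4} takes the limit.

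\section{Preliminaries}\label{sc2}

From now on, $\eta_{i,k}$, $i,k\in\N$, are independent $\{0,1\}$-valued random variables (``coins''), each with mean $a$, and
\[
\zeta_{i,k}:=\eta_{i,1}\eta_{i,2}\cdots\eta_{i,k}.
\]
One may read $\zeta_{i,k}=1$ as saying that individual $i$ is alive at time $k$. The $L^2$ norm is denoted by $\|\cdot\|$.

\begin{lemma}\label{lm2.1}
Let $n\in\N$, and let $S,T\subset\N$ be nonempty sets with $\dist(S,T)\ge n$. Let $f$ be a real function of finitely many of the variables $\zeta_{i,s}$, $i\in\N$, $s\in S$, and let $g$ be a real function of finitely many of the variables $\zeta_{i,t}$, $i\in\N$, $t\in T$. Then
\begin{equation}\label{eq2.1}
|\Cov(f,g)|\le 2a^{n/2}\,(\Var f)^{1/2}(\Var g)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Reveal the coins one at a time, row by row. That is, for $i\in\N$ and $k\in\overline\N$, let $\cF_{i,k}$ be generated by all $\eta_{h,j}$ with $h<i$ together with $\eta_{i,1},\dots,\eta_{i,k}$. For $i,k\in\N$ put
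\[
f_{i,k}:=E(f\mid\cF_{i,k})-E(f\mid\cF_{i,k-1}),
\]
and define $g_{i,k}$ in the same way. Since $f$ involves only finitely many coins, only finitely many $f_{i,k}$ are nonzero, and their sum is $f-Ef$; likewise for $g$. Martingale differences with different indices are orthogonal, so
\begin{equation}\label{eq2.2}
\begin{gathered}
\Cov(f,g)=\sum_{i,k}E(f_{i,k}\,g_{i,k}),\\
\Var f=\sum_{i,k}\|f_{i,k}\|^2,\qquad \Var g=\sum_{i,k}\|g_{i,k}\|^2 .
\end{gathered}
\end{equation}

Fix $i,k\in\N$ with $k\notin S$. For $s\in S$, the product $\zeta_{i,s}$ contains both of the factors $\eta_{i,k}$, $\eta_{i,k+1}$ if $s>k$, and neither if $s<k$. Thus $f$ depends on these two coins only through their product. This remains true when the coins revealed after them are averaged out. As the product takes only the values $0$ and $1$, we can write
\[
E(f\mid\cF_{i,k+1})=A+B\,\eta_{i,k}\,\eta_{i,k+1}
\]
with $A$ and $B$ bounded and $\cF_{i,k-1}$-measurable. Averaging out $\eta_{i,k+1}$ and then $\eta_{i,k}$ gives
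\[
f_{i,k+1}=B\,\eta_{i,k}\,(\eta_{i,k+1}-a),\qquad f_{i,k}=B\,a\,(\eta_{i,k}-a).
\]
By independence, their second moments are $a^2(1-a)E(B^2)$ and $a^3(1-a)E(B^2)$ respectively. Hence
\begin{equation}\label{eq2.3}
\|f_{i,k}\|=a^{1/2}\,\|f_{i,k+1}\|\qquad\text{whenever } k\notin S.
\end{equation}
The same identity holds for $g$ whenever $k\notin T$.

Now let $i,k\in\N$ be arbitrary. Since $\dist(S,T)\ge n$, the set $\{k,\dots,k+n-1\}$ misses $S$ or misses $T$. Applying (\ref{eq2.3}) $n$ times, we get $\|f_{i,k}\|=a^{n/2}\|f_{i,k+n}\|$ in the first case and $\|g_{i,k}\|=a^{n/2}\|g_{i,k+n}\|$ in the second. In either case,
\[
|E(f_{i,k}\,g_{i,k})|\le\|f_{i,k}\|\,\|g_{i,k}\|
\le a^{n/2}\bigl(\|f_{i,k+n}\|\,\|g_{i,k}\|+\|f_{i,k}\|\,\|g_{i,k+n}\|\bigr).
\]
Summing over $i$ and $k$, and using the Cauchy--Schwarz inequality and (\ref{eq2.2}), we obtain (\ref{eq2.1}).
\end{proof}

\section{A Markov Chain}\label{sc3}

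We count the survivors in a pool of individuals that grows just fast enough to offset the deaths. For $k\in\N$, put
\[
N_k:=\lfloor\mu a^{-k}\rfloor,\qquad Y_k:=\sum_{i\le N_k}\zeta_{i,k}.
\]

\begin{lemma}\label{lm3.1}
Let $X$ be as in Theorem~\ref{th1.2}, and let $L\in\N$. As $m\to\infty$, the vector $(Y_{m+1},\dots,Y_{m+L})$ converges in distribution to $(X_1,\dots,X_L)$ on the discrete space $\overline\N^L$.
\end{lemma}

\begin{proof}
The sequence $(N_k)$ is nondecreasing, and
\[
Y_{k+1}=\sum_{i\le N_k}\zeta_{i,k}\,\eta_{i,k+1}+\sum_{N_k<i\le N_{k+1}}\zeta_{i,k+1}.
\]
Condition on the coins $\eta_{i,j}$ with $i\le N_k$ and $j\le k$, which determine $Y_1,\dots,Y_k$. The two sums are then independent. The first is binomial $(Y_k,a)$ and the second is binomial $(N_{k+1}-N_k,a^{k+1})$. So $(Y_k)$ is a Markov chain, and its transition law $p_k(x,\cdot)$ at time $k$ is the convolution of the binomial $(x,a)$ and binomial $(N_{k+1}-N_k,a^{k+1})$ laws. Also, $Y_k$ itself is binomial $(N_k,a^k)$.

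As $k\to\infty$,
\[
N_ka^k\to\mu\qquad\text{and}\qquad (N_{k+1}-N_k)\,a^{k+1}\to\mu-a\mu=\lambda .
\]
By the Poisson limit for binomial laws, $P(Y_k=x)\to P(X_1=x)$ and $p_k(x,y)\to p(x,y)$ for all $x,y\in\overline\N$. Therefore, for all $x_1,\dots,x_L\in\overline\N$,
\[
P(Y_{m+1}=x_1)\prod_{j=1}^{L-1}p_{m+j}(x_j,x_{j+1})\longrightarrow
P(X_1=x_1)\prod_{j=1}^{L-1}p(x_j,x_{j+1}).
\]
The two sides are the probability mass functions of the two vectors.
\end{proof}

\section{Proof of Theorem \ref{th1.2}}\label{sc4}

Let $S,T\subset\Z$ be nonempty with $\dist(S,T)\ge n$. We must show that (\ref{eq2.1}) holds for all $f\in L^2(\sigma(X_k,k\in S))$ and $g\in L^2(\sigma(X_k,k\in T))$.

\textbf{Step 1.} \textit{Finite sets and bounded functions.} Suppose that $S$ and $T$ are finite, and that $f=F(X_k,k\in S)$ and $g=G(X_k,k\in T)$ with $F$ and $G$ bounded. By stationarity we may assume that $S\cup T\subset\{1,\dots,L\}$ for some $L$. For each $m\in\N$, Lemma~\ref{lm2.1} applied to the sets $m+S$ and $m+T$ shows that (\ref{eq2.1}) holds for the pair
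\[
F(Y_{m+k},k\in S),\qquad G(Y_{m+k},k\in T).
\]
By Lemma~\ref{lm3.1}, the covariance and the two variances of this pair converge to those of $f$ and $g$ as $m\to\infty$. So (\ref{eq2.1}) holds for $f$ and $g$.

\textbf{Step 2.} \textit{The general case.} Every $f\in L^2(\sigma(X_k,k\in S))$ is an $L^2$ limit of bounded functions of finitely many $X_k$, $k\in S$: condition on finite index sets increasing to $S$, and truncate. The same is true of $g$ and $T$. Both sides of (\ref{eq2.1}) are continuous under $L^2$ convergence, so the inequality extends from Step~1 to all $f$ and $g$. This proves Theorem~\ref{th1.2}. \qed

\end{document}
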